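# Minimizing Total Tardiness on a Fixed Number of Parallel Machines with Preemptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the preemptive scheduling of jobs on a fixed number $m$ of parallel machines so as to minimize total tardiness. For every fixed $m$, we solve problems $Pm \mid \text{pmtn} \mid \sum T_j$ and $Pm \mid r_j, p_j=p, \text{pmtn} \mid \sum T_j$ in pseudopolynomial time, and we give fully polynomial approximation schemes for both problems, also on uniform machines. The algorithms with release dates work for any fixed number of distinct processing times. Two hardness results complement the algorithms. Problem $P2 \mid r_j, p_j=p, \text{pmtn} \mid \sum T_j$ is NP-hard, although its single machine version is polynomially solvable. Problem $1 \mid r_j, \text{pmtn} \mid \sum T_j$, with arbitrary release dates and processing times, is NP-hard in the strong sense. For every fixed number of machines, our algorithms answer the question of Kravchenko and Werner about the complexity of the first two problems under a unary encoding.

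**Keywords:** parallel machines, total tardiness, pseudopolynomial algorithm, approximation scheme, NP-hardness

# 1 Introduction

We deal with the following model. Jobs $1,\dots,n$ have to be processed on machines $M_1,\dots,M_m$ with speeds $s_1\ge\dots\ge s_m>0$. Job $j$ has a release date $r_j\ge0$, a processing time $p_j\ge1$ and a due date $d_j\ge 0$. All data are integers. Machine $M_q$ performs $s_q$ units of work per time unit. At any time, a machine works on at most one job and a job occupies at most one machine. A job may be stopped and continued later on any machine. If job $j$ is completed at time $C_j$, its tardiness is $T_j=\max\{0,C_j-d_j\}$. We minimize $\sum T_j$ and denote the optimal value by OPT. The symbols $Qm$ and $Pm$ indicate that $m$ is fixed, and $Pm$ means in addition that all speeds equal 1.

On one machine without release dates, preemptions are useless. For this case, Lawler gave a pseudopolynomial algorithm [11] and a fully polynomial approximation scheme (FPTAS) [12], and Du and Leung [5] proved NP-hardness. Tian et al. solved problem $1\mid r_j,p_j=p,\text{pmtn}\mid\sum T_j$ in $O(n^2)$ time [18]. They also solved problem $1\mid r_j,\text{pmtn}\mid\sum T_j$ in pseudopolynomial time when release dates and due dates are in the same order [19].

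Kravchenko and Werner [9] solved problem $Q\mid p_j=p,\text{pmtn}\mid\sum T_j$ in polynomial time. They proposed NP-hardness proofs for $P\mid\text{pmtn}\mid\sum T_j$ and $P\mid r_j,p_j=p,\text{pmtn}\mid\sum T_j$, in which the number of machines grows with the instance, and asked about the status of both problems under a unary encoding. Prot et al. [16] found a counterexample to these reductions; see also the erratum [10]. Concerning approximation, a constant ratio is known for general cost functions on identical machines without release dates [3]. On one machine with release dates, weighted tardiness can be approximated within $1+\varepsilon$ in quasipolynomial time if the processing times are quasipolynomially bounded [1].

To our knowledge, no pseudopolynomial algorithm and no FPTAS was known for either of the two problems from [9] for any fixed $m\ge2$. We are also not aware of an earlier proof of either hardness result below. For a fixed number of identical machines, the classification now reads as follows.

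| | equal processing times | arbitrary processing times |
|---|---|---|
| no release dates | polynomial [9] | NP-hard for $m=1$ [5]; **pseudopolynomial for each fixed $m$** (Theorem 1) |
| release dates | polynomial for $m=1$ [18]; **NP-hard for $m=2$** (Theorem 3); **pseudopolynomial for each fixed $m$** (Theorem 2) | **strongly NP-hard for $m=1$** (Theorem 4) |

Our exact algorithms are polynomial in the binary input length and OPT. Thus, the jobs may be exponentially long as long as the optimal tardiness is small. This property leads to the approximation schemes, which also cover uniform machines.

Section 2 passes to a problem with integer deadlines. Section 3 solves it without release dates, and Section 4 solves it with release dates and a fixed number of distinct processing times. The hardness proofs follow in Sections 5 and 6. Section 7 lists some remaining questions.

# 2 A problem with integer deadlines

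Both algorithms solve the following *deadline problem*. We are given integers $r_j<d_j$ and $p_j\ge1$ for every job, and integers $U,\sigma\ge1$. The set of *break points* is

$$B=\{r_1,\dots,r_n\}\cup\{d_j+u : 1\le j\le n,\ u=0,\dots,U\},\qquad |B|\le n(U+2).$$

For $t\in B$ with $t>\min B$, *period* $t$ is the interval from the preceding break point to $t$. Its length is denoted by $|t|$. In period $t$, machine $M_q$ has speed $c_{qt}/|t|$, where the *capacities* $c_{qt}$ are given integers with

$$\sigma|t|\ge c_{1t}\ge\dots\ge c_{mt}\ge1 .$$

A *deadline vector* is an integer vector $D$ with $d_j\le D_j\le d_j+U$. Its *cost* is $\sum(D_j-d_j)$. It is *feasible* if some schedule processes every job $j$ within $[r_j,D_j]$. We assume that a feasible vector of cost at most $U$ exists, and we look for a cheapest one. The case $n=1$ is trivial, so let $n\ge2$.

We use two known facts. First, amounts $x_{1t},\dots,x_{nt}\ge0$ of the jobs can be processed in period $t$ if and only if

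$$\sum_{j\in A}x_{jt}\le\sum_{q=1}^{\min\{|A|,m\}}c_{qt}\qquad\text{for every set $A$ of jobs.}\tag{2.1}$$

In this case, a schedule with finitely many preemptions can be built in polynomial time [8].

Second, condition (2.1) can be expressed by a network [7]. Put $c_{m+1,t}=0$, and take a node for every job and a node $(t,q)$ for every period and machine. There are three kinds of arcs:

- from the source to job $j$, with capacity $p_j$;
- from job $j$ to $(t,q)$ whenever $r_j<t\le D_j$, with capacity $c_{qt}-c_{q+1,t}$;
- from $(t,q)$ to the sink, with capacity $q(c_{qt}-c_{q+1,t})$.

By a *flow for $D$* we mean a flow that saturates all source arcs. Let $x_{jt}$ be its total value on the arcs from $j$ to the nodes $(t,\cdot)$. The matrices $x$ obtained in this way are exactly the matrices of amounts of the schedules that meet $D$. By the max-flow min-cut theorem, $D$ is feasible if and only if

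$$\sum_{j\in A}p_j\le\sum_t\ \sum_{q=1}^{\min\{|A_t|,m\}}c_{qt}\qquad\text{for every set $A$ of jobs,}\tag{2.2}$$

where $A_t=\{j\in A: r_j<t\le D_j\}$.

The next statement is known [4]. We include a short proof.

**Statement 1** *On identical machines, there is an optimal schedule in which all pieces of jobs start and end at integer times.*

**Proof:** Take any schedule, and let $x_{jt}$ be the time spent on job $j$ in $[t-1,t]$. Consider the matrices with entries in $[0,1]$, row sums $p_j$, column sums at most $m$, and zeros outside $r_j<t\le\lceil C_j\rceil$. They form an integral polytope. Hence $x$ is the expectation of a random $0$–$1$ matrix of this kind, that is, of a random integer schedule.

In this schedule, job $j$ ends at $\lceil C_j\rceil$ with probability at most $C_j-\lceil C_j\rceil+1$, and otherwise it ends by $\lceil C_j\rceil-1$. Tardiness is non-decreasing, and it is linear between consecutive integers. So the expected tardiness of job $j$ is at most $T_j$. □

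**Statement 2** *Fix $m$, and consider either the instances with all $r_j=0$ or the instances with at most $K$ distinct processing times, where $K$ is fixed. Suppose that for this class the deadline problem can be solved in time polynomial in $\sigma$, $U$ and the input length. Then, for the same class:*

*(a) on identical machines, $\sum T_j$ can be minimized in time polynomial in the input length and* OPT*;*

*(b) on uniform machines, there is an FPTAS for $\sum T_j$.*

**Proof:** (a) Replace $d_j$ by $\max\{d_j,r_j+1\}$. This subtracts a non-negative constant from the objective. By binary search, find the least integer $u^*\ge0$ for which the deadlines $d_j+u^*$ can be met. If $u^*=0$, we are done. Otherwise, Statement 1 gives $u^*\le\text{OPT}\le nu^*$. It also shows that it suffices to solve the deadline problem with $U=nu^*$, $\sigma=1$ and $c_{qt}=|t|$.

(b) Replace $d_j$ by $\max\{d_j,r_j\}$, which again subtracts a non-negative constant. Compute the least possible maximum tardiness $\tau$ and a schedule attaining it. This takes polynomial time [14]. We may assume $\tau>0$, and we have $\tau\le\text{OPT}\le n\tau$. Given $\varepsilon>0$, put

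$$h=\lceil4n/\varepsilon\rceil,\qquad U=n(h+1),\qquad N=n(U+2).$$

Choose the units of time and work so that $\tau=h$ and $s_1=mN(n+1)$. Consider the deadline problem with

$$r_j'=\lfloor r_j\rfloor,\quad d_j'=\lfloor d_j\rfloor+1,\quad p_j'=\lceil p_j\rceil,\quad c_{qt}=\lfloor s_q|t|\rfloor+n+1,\quad\sigma=s_1+n+1 .$$

It belongs to the same class, and $\sigma$ and $U$ are polynomial in $n$ and $1/\varepsilon$.

Take an optimal schedule of the original instance and put $D_j=\max\{d_j',\lceil C_j\rceil\}$. Add $p_j'-p_j$ to the amount of job $j$ in its last period. Since $c_{qt}\ge s_q|t|+n$, condition (2.1) holds. So $D$ is feasible, and its cost is at most $\text{OPT}+n\le U$.

Conversely, take a schedule for a cheapest vector $D$ and execute it with the true speeds. In each period, at most $m(n+1)$ units of work are lost. After each period, insert $1/N$ time units, during which $M_1$ performs the lost work. Then delay the whole schedule by one time unit, so that the true release dates are respected, and discard surplus work. Now $C_j\le D_j+2$, and so $T_j\le D_j-d_j'+3$. The total tardiness is at most $\text{OPT}+4n\le(1+\varepsilon)\,\text{OPT}$. □

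In the deadline problem, we number the jobs in lexicographic order of the pairs $(r_j,p_j)$. The following rule extends the dominance rule used on one machine [6, 11]. For identical machines, the underlying interchange appears in [17].

**Statement 3** *The deadline problem has an optimal vector $D$ such that*

$$i<j,\quad p_i\le p_j,\quad d_i\le D_j\qquad\Longrightarrow\qquad D_i\le D_j.\tag{2.3}$$

**Proof:** Among the optimal vectors, choose one that maximizes $\sum jD_j$. Suppose that $i<j$, $p_i\le p_j$ and $d_i\le D_j<D_i$, and take a schedule meeting $D$. At time $r_j$, job $i$ has no more remaining work than job $j$. At time $D_j$, it has no less. So at some time in $[r_j,D_j]$, both jobs are released and have the same remaining work.

Interchange the two jobs from that time on. This shows that exchanging $D_i$ and $D_j$ preserves feasibility. Both new deadlines are at least the respective due dates. The cost is unchanged and at most $U$, so we again have an optimal deadline vector. But $\sum jD_j$ has increased, a contradiction. □

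# 3 Algorithms for problems $Pm\mid\text{pmtn}\mid\sum T_j$ and $Qm\mid\text{pmtn}\mid\sum T_j$

Here $r_j=0$ and $p_1\le\dots\le p_n$. As in [11], we split the jobs at the deadline of the longest job. On parallel machines the two parts are not independent, but their interaction is described by a small matrix.

Put $\Gamma_q(t)=\sum_{t'\le t}c_{qt'}$ for $q\le m$, and $\Gamma_q=0$ for $q>m$. Let $D^1(A)\ge D^2(A)\ge\cdots$ be the deadlines of the jobs in a set $A$. For a set $X$ of jobs with assigned deadlines and for $0\le a\le b\le m$, define

$$H_X(a,b)=\max\Big\{\sum_{j\in A}p_j-\sum_{q=1}^{|A|}\Gamma_{a+q}(D^q(A))\ :\ A\subseteq X,\ \min\{a+|A|,m\}=b\Big\},\tag{3.1}$$

where the maximum of the empty set is $-\infty$. These matrices have three properties.

1. By (2.2), a deadline vector is feasible if and only if $H_{\{1,\dots,n\}}(0,b)\le0$ for all $b$.

2. Let $X$ and $Y$ be disjoint, and let no deadline in $Y$ exceed a deadline in $X$. Splitting $A$ into $A\cap X$ and $A\cap Y$ gives
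$$H_{X\cup Y}(a,c)=\max_{a\le b\le c}\big(H_X(a,b)+H_Y(b,c)\big).\tag{3.2}$$

3. Raising one deadline by 1 changes the sorted deadlines of a set $A$ in at most one position, across a period of length 1. So each expression in (3.1) decreases by an integer between $0$ and $\sigma$. Hence, for a given $X$, the assignments of cost at most $U$ yield at most $(\sigma U+1)^{(m+1)^2}$ different matrices.

**Theorem 1** *For every fixed $m$, problem $Pm\mid pmtn\mid\sum T_j$ can be solved in time polynomial in the input length and* OPT*, and hence in pseudopolynomial time. Problem $Qm\mid pmtn\mid\sum T_j$ has an FPTAS.*

**Proof:** By Statement 2, it suffices to solve the deadline problem. For $0\le k\le n$ and break points $\alpha\le\beta$, let

$$X(k,\alpha,\beta)=\{j\le k:\ \alpha<d_j\le\beta\}.$$

We compute a list $L(k,\alpha,\beta)$ of assignments of deadlines in $(\alpha,\beta]$ to this set. We keep only assignments of cost at most $U$, and only one for each pair of a matrix and a cost.

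For $k=0$, the list contains the empty assignment. If $k\ge 1$ and $k\notin X(k,\alpha,\beta)$, it equals $L(k-1,\alpha,\beta)$. Otherwise, we try every integer $\theta$ with $d_k\le\theta\le\min\{\beta,d_k+U\}$ as the deadline of job $k$. We combine it with every entry of $L(k-1,\theta,\beta)$ and every entry of $L(k-1,\alpha,\theta)$. Two applications of (3.2) give the new matrix.

Let $D$ be the optimal vector of Statement 3. We claim that, if $D_j\le\beta$ for all $j\in X(k,\alpha,\beta)$, then the list contains an entry with the same matrix and cost as the restriction of $D$ to this set.

We use induction on $k$. Only the case $k\in X(k,\alpha,\beta)$ needs an argument. Take $\theta=D_k$. By (2.3), every job in $X(k-1,\alpha,\theta)$ has a deadline of at most $\theta$. So the induction hypothesis applies to both smaller sets, and (3.2) proves the claim.

By property 1, the cheapest feasible entry of $L(n,0,\max B)$ is therefore optimal. By property 3, the computation takes $(n\sigma U)^{O(m^2)}$ arithmetic operations. □

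# 4 Algorithms for problems $Pm\mid r_j,p_j=p,\text{pmtn}\mid\sum T_j$ and $Qm\mid r_j,p_j=p,\text{pmtn}\mid\sum T_j$

We now solve the deadline problem with release dates and at most $K$ distinct processing times. We show that some optimal schedule is assembled from nested parts, each of which shares only $O(Km^2)$ started jobs with the rest. Tardy jobs that have not yet started can be numerous, but it suffices to count them. We also show that all amounts in this schedule are close to numbers that can be computed in advance.

The nested parts play the role of the blocks used on one machine in [2, 13]. Schedules in which a minimum-cost flow excludes swaps between jobs are also used, for another purpose, by Megow and Zondervan [15].

Throughout this section, $D$ is the optimal vector of Statement 3. Job $j$ is *late at* $\theta$ if $d_j\le\theta<D_j$. Given a flow for $D$, let $S_j$ and $E_j$ be the first and the last period $t$ with $x_{jt}>0$. Since $D$ is optimal,

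$$E_j=D_j\qquad\text{whenever }D_j>d_j.\tag{4.1}$$

Job $j$ *crosses* the break point $t$ if $r_j<t<E_j$.

**Canonical flows.** Let integers $\kappa_j$ with $d_j\le\kappa_j\le D_j$ be given. The *key* of job $j$ is the pair $(\kappa_j,j)$. Pairs are compared lexicographically, and $i\prec j$ means that $i$ has the smaller key. A flow for $D$ is *canonical* if it maximizes

$$\sum_{j,t}(n\kappa_j+j)\,t\,x_{jt}\tag{4.2}$$

among all flows for $D$. An integral canonical flow exists.

For a canonical flow, fix a schedule realizing it. A *moment* is a time that is neither a break point nor an endpoint of a piece of a job. For each job $i$, choose a moment in period $E_i$ at which it runs. The other jobs running at that moment are the *companions* of $i$. There are at most $m-1$ of them.

**Statement 4** *In a canonical flow, let $i\prec j$ and $D_i\le D_j$, and let $i$ cross $t$. If at some moment of period $t$ job $j$ runs and job $i$ does not, then $j$ is a companion of $i$.*

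**Proof:** Suppose not. Near the given moment of period $t$, replace a small amount $\eta>0$ of job $j$ by the same amount of job $i$. Near the chosen moment of period $E_i$, replace an amount $\eta$ of job $i$ by job $j$. No job runs on two machines at once. The time windows are respected, since $r_i<t$ and $r_j<t<E_i\le D_i\le D_j$. As $i\prec j$ and $t<E_i$, the value (4.2) increases, a contradiction. □

**Statement 5** *Suppose that $\kappa_j=D_j$ for all jobs with processing time $p$. Then, in a canonical flow and for every $\theta$, at most $m^2$ jobs with processing time $p$ are late at $\theta$ and satisfy $S_j\le\theta$.*

**Proof:** Let $i<j$ be two such jobs. Since $d_i\le\theta<D_j$, rule (2.3) gives $D_i\le D_j$, and so $i\prec j$. By (4.1), we have $r_i\le r_j<S_j\le\theta<E_i$. Thus $i$ crosses $S_j$.

Now suppose that $j$ is not among the first $m$ such jobs. At a moment of period $S_j$ at which $j$ runs, one of the first $m$ jobs does not run. By Statement 4, job $j$ is its companion. So there are at most $m+m(m-1)=m^2$ such jobs. □

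Call job $j$ *short* if $p_j\le\sigma U$, and *long* otherwise. A job receives at most $\sigma U$ units of work after its due date, so every long job has $S_j\le d_j$ in every flow. Applying Statement 5 with $\kappa=D$, we obtain a property of $D$ alone:

$$\text{for every }\theta,\text{ at most }Km^2\text{ long jobs are late at }\theta.\tag{4.3}$$

From now on, we use

$$\kappa_j=D_j\ \text{ for short jobs},\qquad\kappa_j=d_j\ \text{ for long jobs}.$$

In particular, the keys of the long jobs do not depend on the unknown vector $D$.

**A reference flow.** Compute an integral flow for the deadlines $d_j+U$ whose amounts $y_{jt}$ maximize $\sum(nd_j+j)\,t\,y_{jt}$. This is a minimum-cost flow problem.

**Statement 6** *There is an integral canonical flow for $D$ with $\sum_{j,t}|x_{jt}-y_{jt}|\le2n^2\sigma U$.*

**Proof:** Let $g$ be the reference flow. Let $f$ be an integral canonical flow, regarded as a flow in the network of $g$, that minimizes $\|g-f\|_1$. The circulation $g-f$ vanishes on the source arcs. Decompose it into unit flows along simple cycles that use an arc forwards only if $g>f$ on it, and backwards only if $g<f$ on it. For each such cycle $Z$, both $f+Z$ and $g-Z$ are flows for the deadlines $d_j+U$.

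Call an arc from $j$ to $(t,q)$ *special* if $j$ is short or $t>d_j$. The flow $g$ carries at most $n\sigma U$ units on special arcs. So at most $n\sigma U$ cycles use a special arc forwards.

Suppose there is another cycle $Z$. A cycle leaves every job node along a forward arc. Therefore $Z$ visits only long jobs, and $f+Z$ is a flow for $D$. The two objective functions have the same value on $Z$. This value is at most zero by the optimality of $f$, and at least zero by the optimality of $g$. Hence $f+Z$ is canonical and closer to $g$, a contradiction.

So there are at most $n\sigma U$ cycles. Each of them changes at most $2n$ amounts by one. □

We fix this flow, with amounts $x_{jt}$. Order the rows of $y$ by $(d_j,j)$ and its columns by time. Let $W$ be the set of non-negative integers within distance $3n^2\sigma U$ of the sum of the entries of some submatrix of $y$ with consecutive rows and consecutive columns. The empty submatrix is allowed. The set $W$ can be computed without knowing $D$, and $|W|=(n\sigma U)^{O(1)}$. For all $j$ and $t$,

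$$x_{jt}\in W,\qquad\sum_{t'\ge t}x_{jt'}\in W,\qquad\sum_{i\preceq j}x_{it}\in W.\tag{4.4}$$

The first two claims follow directly from Statement 6. For the third one, note that $\{i: i\preceq j\}$ differs from the set of consecutive rows $\{i:(d_i,i)\le(\kappa_j,j)\}$ only by short jobs. These contribute at most $n\sigma U$.

**Levels and cuts.** The *levels* are the pairs $(\theta,k)$ with $\theta\in B$ and $1\le k\le n$, in lexicographic order, followed by a last level $\infty$. Put

$$\gamma=Km^2+2m-1 .$$

For $t\in B$, let $\ell(t)$ be the $\gamma$-th smallest key of a job crossing $t$, or $\infty$ if fewer than $\gamma$ jobs cross $t$.

For a finite level $\lambda$, the break point $t$ is a *$\lambda$-cut* if $\ell(t)>\lambda$. This means that fewer than $\gamma$ jobs with keys at most $\lambda$ cross $t$. The points $\min B$ and $\max B$ are always cuts, and by definition they are the only $\infty$-cuts. As $\lambda$ increases, the set of $\lambda$-cuts can only shrink.

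**Statement 7** *Let $\lambda=(\theta,k)$, and let $s<t$ be consecutive $\lambda$-cuts. At most $m^2$ jobs with keys greater than $\lambda$ are processed in the periods $u$ with $s<u<t$.*

**Proof:** Call these jobs *guests*. Every guest $j$ has $D_j\ge\kappa_j\ge\theta$. Let $u_j$ be the last period strictly between $s$ and $t$ in which guest $j$ is processed. Choose a guest $j$ with the smallest $u_j$, and a moment of period $u_j$ at which it runs.

At least $\gamma$ jobs with keys at most $\lambda$ cross $u_j$. If such a job $i$ has $D_i>\theta$, then $\kappa_i\le\theta<D_i$, so it is long and late at $\theta$. By (4.3), there are at most $Km^2$ of these. At most $m-1$ further ones run at the chosen moment. Hence there is a set $I$ of $m$ jobs that have keys at most $\lambda$ and deadlines at most $\theta$, cross $u_j$, and do not run at that moment.

By Statement 4, job $j$ is a companion of every $i\in I$. So $j$ is processed in period $E_i>u_j$. By the definition of $u_j$, this forces $E_i\ge t$. Consequently, all jobs of $I$ cross $u_{j'}$ for every guest $j'$.

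At a moment of period $u_{j'}$ at which $j'$ runs, some job of $I$ does not run. By Statement 4, job $j'$ is its companion. So there are at most $m(m-1)$ guests. □

**Schedules as collections of steps.** We describe schedules by elementary steps, which consume and produce *symbols*. There are four kinds of symbols.

- The *job symbol* $[j]$.
- The *token* $\langle p,\theta\rangle$, where $p$ is one of the processing times and $\theta\in B$. It stands for a job that is due by time $\theta$ and has not been started.
- The *task* $(v,\rho,\delta)$, where $v\in W$, $v>0$ and $\rho,\delta\in B$. It stands for $v$ units of one job, to be processed in periods $t$ with $\rho<t\le\delta$.
- The *load* $(t;z;a_1,\dots,a_m)$, where $t$ is a period and the other entries belong to $W$. It records the sum $z$ and the $m$ largest of the amounts assigned to period $t$ so far, padded with zeros. The all-zero load of period $t$ is denoted by $O_t$.

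The *steps* are listed below. A step exists only if all its symbols exist.

| step | consumes | produces | condition | cost |
|---|---|---|---|---|
| direct start | $[j]$ | $(p_j,r_j,\delta)$ | $\delta\ge d_j$ | $\delta-d_j$ |
| postpone | $[j]$ | $\langle p_j,d_j\rangle$ | | $0$ |
| wait | $\langle p,\theta\rangle$ | $\langle p,\theta+1\rangle$ | | $1$ |
| late start | $\langle p,\theta\rangle$ | $(p,\theta,\delta)$ | $\delta>\theta$ | $\delta-\theta$ |
| work | $(v,\rho,\delta)$ and a load of period $t$ | $(v-a,t,\delta)$, omitted if $a=v$, and the load with the amount $a$ added | $\rho<t\le\delta$, $a\in W$, $1\le a\le v$ | $0$ |
| close | a load of period $t$ | nothing | the load satisfies (2.1) | $0$ |

Condition (2.1) can be checked from a load, since it depends only on the sum and the $m$ largest amounts. Neither the symbols nor the steps depend on $D$.

The *balance* of a multiset of steps is the formal sum of the consumed symbols minus the formal sum of the produced symbols. The multiset is *complete* if its balance is

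$$\sum_j[j]+\sum_tO_t.\tag{4.5}$$

**Statement 8** *A complete multiset of steps of cost at most $U$ yields a feasible deadline vector of the same cost.*

**Proof:** Match every produced symbol with an equal consumed symbol, so that exactly the symbols in (4.5) remain unmatched. Follow this matching along job symbols, tokens and tasks. No cycle can occur: the time of a token increases, the work of a task decreases, and a task never becomes a token. Hence all steps other than close steps form $n$ chains, one beginning at each $[j]$.

The chain of $[j]$ contains exactly one start step, which fixes a deadline $\delta_j\ge d_j$. The cost of the chain is $\delta_j-d_j$. Its work steps assign a total amount $p_j$ to distinct periods $t$ with $r_j<t\le\delta_j$.

In the same way, the work steps of period $t$ form one chain of loads that leads from $O_t$ to a close step. So their amounts satisfy (2.1). Therefore $(\delta_1,\dots,\delta_n)$ is a feasible deadline vector. □

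Conversely, we encode the flow $x$ by a complete collection $\mathcal M$ of steps. Equal steps belonging to different jobs are regarded as different members of $\mathcal M$. Each member is given a *place*, which is a period, and a *level*.

- If $S_j\le d_j$, job $j$ makes a direct start with $\delta=D_j$ at level $(d_j,j)$.
- If $S_j>d_j$, job $j$ is postponed at level $(d_j,j)$. For $d_j\le\theta\le S_j-2$, it waits from $\theta$ to $\theta+1$ at level $(\theta+1,j)$. It then makes a late start from $\langle p_j,S_j-1\rangle$ with $\delta=D_j$ at level $(S_j,j)$.
- All the above steps of job $j$ have as their place the first period after $r_j$.
- Every $x_{jt}>0$ gives a work step with amount $x_{jt}$, place $t$ and level $\min\{(\kappa_j,j),\ell(t)\}$. The work steps of a job are chained in the order of time. The work steps of a period are chained in the order $\prec$.
- The load chain of period $t$ ends with a close step, with place $t$ and level $\ell(t)$.

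By (4.4), all the required symbols exist. The collection $\mathcal M$ is complete, it has the same cost as $D$, and it has at most $R=n(U+1)+(n+1)|B|$ members. Levels are non-decreasing along each load chain.

The start step of job $j$ has level $(o_j,j)$, where $o_j=\max\{d_j,S_j\}$. We have $o_j\le\kappa_j$, with equality for long jobs. So no step of a job has a level above its key.

Call a formal sum of symbols *narrow* if it is the sum of the following three parts.

- **(N1)** For some break points $s\le u$ and some level $\lambda$: all $[j]$ with $s\le r_j<u$ and $(d_j,j)<\lambda$, and all $O_t$ with $s<t<u$.
- **(N2)** Tokens of at most two different times, with integer coefficients of absolute value at most $n$.
- **(N3)** At most one job symbol, at most two loads and at most $21Km^2$ tasks, each with sign $+$ or $-$. Repetitions are allowed.

There are $(n\sigma U)^{O(Km^2)}$ narrow sums, and they can be enumerated. The balance of a single step is narrow.

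We define *buildable* subsets of $\mathcal M$ recursively. The empty set and single steps are buildable. The union of two disjoint buildable sets is buildable if its balance is narrow.

**Statement 9** *The collection $\mathcal M$ is buildable.*

**Proof:** Let $\mathcal M(s,t,\lambda)$ consist of the steps with place in $(s,t]$ and level at most $\lambda$. We show by induction on $\lambda$ that this set is buildable whenever $s<t$ are consecutive $\lambda$-cuts. For $\lambda=\infty$, this is the assertion. For the lowest level $(\min B,1)$, the set is empty, because all due dates exceed $\min B$.

Let $\lambda^-$ be the level preceding $\lambda$. If $\lambda$ is finite, write $\lambda=(\theta,k)$. Let $s=u_0<u_1<\dots<u_h=t$ be the $\lambda^-$-cuts in $[s,t]$. Then $\ell(u_i)=\lambda$ for $0<i<h$, and $\ell\le\lambda^-$ at all other break points strictly between $s$ and $t$.

Start with the empty set. For $i=1,\dots,h$, first add $\mathcal M(u_{i-1},u_i,\lambda^-)$, which is buildable by induction. Then add the steps of level $\lambda$ with place in $(u_{i-1},u_i]$ one at a time, respecting the order of each load chain. At the end, we obtain $\mathcal M(s,t,\lambda)$.

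It remains to show that every intermediate set $\mathcal N$ has a narrow balance. With $u=u_i$, such a set has the following two properties.

- **(A)** Its steps have places in $(s,u]$ and levels at most $\lambda$. It contains every step with place in $(s,u]$ and level below $\lambda$.
- **(B)** It contains the whole load chain of every period strictly between $s$ and $u$, and an initial part of the load chain of period $u$.

*Job symbols and loads.* By (A), the job symbols in the balance are those of (N1), and possibly $[k]$. By (B), the loads are those of (N1) and at most two loads of period $u$.

*Tokens.* A token of job $j$ with time $\theta'$ is produced at level $(\theta',j)$ and consumed at level $(\theta'+1,j)$, at the same place. By (A), it cancels unless $(\theta',j)\le\lambda\le(\theta'+1,j)$. This requires that $\lambda$ is finite and $\theta'\in\{\theta-1,\theta\}$. So the tokens are as in (N2).

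*Tasks.* Consider the start step and the work steps of one job. Call the job *split* if $\mathcal N$ contains some, but not all, of these steps. A job that is not split leaves no task in the balance. By (A) and (B), the work steps of a job that lie in $\mathcal N$ are consecutive in its chain. So a split job leaves at most three tasks. We count the split jobs by their keys.

1. *The key is below $\lambda$.* All steps of the job have levels below $\lambda$. By (A), their membership in $\mathcal N$ depends only on their places. These places are greater than $r_j$ and at most $E_j$, so a split job crosses $s$ or $u$. Both points are $\lambda^-$-cuts. This gives at most $2(\gamma-1)$ jobs.

2. *The key equals $\lambda$.* There is at most one such job.

3. *The key is above $\lambda$, and a work step of the job lies in $\mathcal N$.* The place $u'$ of this step satisfies $\ell(u')\le\lambda$, so $s<u'<t$. By Statement 7, there are at most $m^2$ such jobs.

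4. *The key is above $\lambda$, and the start step of the job lies in $\mathcal N$.* Then $(o_j,j)\le\lambda<(\kappa_j,j)$. Hence $j$ is short, $o_j<D_j$ and $o_j\le\theta\le D_j$. For some $\theta'\in\{\theta-1,\theta\}$, job $j$ is therefore late at $\theta'$ and has $S_j\le\theta'$. By Statement 5, applied to the short processing times, there are at most $2Km^2$ such jobs.

The number of split jobs is at most $2(\gamma-1)+1+m^2+2Km^2\le7Km^2$. So at most $21Km^2$ tasks remain, and the balance of $\mathcal N$ is narrow. □

**Theorem 2** *Let $m$ and $K$ be fixed, and consider instances with at most $K$ distinct processing times. Then problem $Pm\mid r_j,pmtn\mid\sum T_j$ can be solved in time polynomial in the input length and* OPT*, and hence in pseudopolynomial time. Problem $Qm\mid r_j,pmtn\mid\sum T_j$ has an FPTAS on these instances. In particular, both results hold for $p_j=p$.*

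**Proof:** We solve the deadline problem as follows.

1. Compute the reference flow and the set $W$. Enumerate all steps and all narrow sums.
2. For every narrow sum, store the cheapest multiset of steps found so far that has this balance. Begin with the empty multiset and the single steps.
3. Perform $R$ rounds. In each round, add every two multisets stored after the preceding round. If the resulting balance is narrow and its entry is missing or more expensive, store the new multiset.
4. Convert the entry for the sum (4.5) into a deadline vector by Statement 8.

By induction on $i$, after $i$ rounds every buildable set with at most $i$ members has an entry with the same balance and no larger cost. By Statement 9, the final entry for (4.5) costs no more than $D$. By Statement 8, it gives an optimal deadline vector.

Multisets are stored by their multiplicities, which have $O(R)$ bits. So the algorithm takes $(n\sigma U)^{O(Km^2)}$ time, up to a factor polynomial in the input length. Statement 2 completes the proof. □

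# 5 NP-hardness of problem $P2\mid r_j,p_j=p,\text{pmtn}\mid\sum T_j$

Unless P = NP, the exact algorithm of Theorem 2 cannot be made polynomial, even for $m=2$ and $K=1$. We reduce from PARTITION. Its input consists of positive integers $a_1,\dots,a_k$ with sum $2b$, and the question is whether $\sum_{i\in I}a_i=b$ for some set $I$. We may assume that $a_i\le b$ for all $i$.

Put $p=6b$, $t_0=0$ and $t_i=t_{i-1}+2p+2a_i$, so that $t_k=2kp+4b$. There are $4k+1$ jobs, all with processing time $p$:

- for each $i$, two *outer* jobs with release date $t_{i-1}$ and due date $t_{i-1}+p+2a_i$;
- for each $i$, two *inner* jobs with release date $t_{i-1}+a_i$ and due date $t_{i-1}+p+a_i$;
- one *spanning* job with release date $0$ and due date $t_k$.

The four jobs with index $i$ form *group* $i$. Given a schedule, let $G_i$ be their total tardiness. Let $z_i$ be the total time within $[t_{i-1},t_i]$ during which both machines process jobs of group $i$.

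**Statement 10** *Every schedule satisfies $G_i+z_i/2\ge3p-4a_i$. Equality is possible only if $z_i=2p$ or $z_i=2p-2a_i$.*

**Proof:** We drop the index $i$ and measure time from $t_{i-1}$. Let $D_1\le D_2\le D_3\le D_4$ be the values $\max\{C_j,d_j\}$ of the four jobs. Then

$$G=D_1+D_2+D_3+D_4-4p-6a .$$

After $D_3$, only the fourth job can run. After $D_2$, at most one of the first three jobs can run. Counting work, we get

$$D_1\ge p+a,\qquad D_2+D_3\ge3p,\qquad D_3+D_4\ge4p,\tag{5.1}$$

$$4p\le D_4+z+\max\{0,\,D_3-2p-2a\}.\tag{5.2}$$

Suppose first that $D_3>2p+2a$. Then $D_3+D_4>4p+4a$, and (5.2) gives $D_3+D_4\ge6p+2a-z$. Averaging these inequalities and using $D_1+D_2\ge2p+2a$, we obtain $G+z/2>3p-a$. So the claimed inequality is strict in this case. From now on, let $D_3\le2p+2a$, so that $D_4\ge4p-z$.

*The fourth job is outer.* Only one of the first three jobs is released before time $a$, so $D_2+D_3\ge3p+a$. Together with (5.1), this gives $\sum D_j\ge6p+2a$ and $\sum D_j\ge8p+2a-z$. Thus $G\ge2p-4a+\max\{0,2p-z\}$, that is,

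$$G+z/2\ge3p-4a+|z-2p|/2 .$$

*The fourth job is inner.* At least one of the first two jobs is outer, so $D_2\ge p+2a$. Together with (5.1), this gives $\sum D_j\ge6p+3a$ and $\sum D_j\ge8p+a-z$. Thus $G\ge2p-3a+\max\{0,2p-2a-z\}$, that is,

$$G+z/2\ge3p-4a+|z-(2p-2a)|/2 .$$

Both assertions follow. □

**Theorem 3** *Problem $P2\mid r_j,p_j=p,pmtn\mid\sum T_j$ is NP-hard.*

**Proof:** We show that the required set $I$ exists exactly when some schedule has $\sum T_j\le2kp-7b$.

Let $\sum_{i\in I}a_i=b$. We schedule each interval $[t_{i-1},t_i]$ separately. Write $a=a_i$ and measure time from $t_{i-1}$. Note that $p\ge4a$.

If $i\notin I$, each machine processes an inner job in $[a,p+a]$ and an outer job in $[0,a]\cup[p+a,2p]$. The spanning job runs in $[2p,2p+2a]$. Here $G_i=2p-4a$.

If $i\in I$, call the outer jobs $A$ and $A'$.

- Machine $M_1$ processes $A$ in $[0,a]$, one inner job in $[a,p+a]$, job $A'$ in $[p+a,p+2a]$, and the other inner job in $[p+2a,2p+2a]$.
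- Machine $M_2$ processes $A'$ in $[0,p-a]$, job $A$ in $[p-a,2p-2a]$, and the spanning job in $[2p-2a,2p+2a]$.

Here $G_i=(p-4a)+(p+a)=2p-3a$.

The spanning job receives $2\sum_ia_i+2\sum_{i\in I}a_i=6b=p$ time units and is on time. The total tardiness is $2kp-8b+b=2kp-7b$.

Conversely, consider any schedule. The spanning job cannot run during $\sum z_i$ time units of $[0,t_k]$. So its tardiness is at least $\max\{0,e\}$, where

$$e=p+\sum z_i-t_k=\sum z_i-2kp+2b .$$

By Statement 10,

$$\sum T_j\ \ge\ 3kp-8b-\tfrac12\sum z_i+\max\{0,e\}\ =\ 2kp-7b+|e|/2 .$$

If $\sum T_j\le2kp-7b$, then $e=0$ and every group attains equality in Statement 10. Put $I=\{i: z_i=2p-2a_i\}$. Then $e=0$ means $\sum_{i\in I}a_i=b$. □

# 6 Strong NP-hardness of problem $1\mid r_j,\text{pmtn}\mid\sum T_j$

Theorem 1 excludes release dates, and Theorem 2 restricts the processing times. We now show that, unless P = NP, a pseudopolynomial algorithm cannot do without both restrictions. We use frame jobs, in the spirit of [9], to make the machine unavailable for a long time.

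We reduce from 3-PARTITION, which is strongly NP-hard. Its input consists of integers $a_1,\dots,a_{3k}$ and $b$ with $b/4<a_i<b/2$ and $\sum a_i=kb$. The question is whether the $a_i$ can be split into $k$ sets, each with sum $b$. After doubling all numbers, every $a_i$ is even.

For $u=1,\dots,b$, $i=1,\dots,3k$ and $g=1,\dots,k$, define

$$n_u=|\{i:a_i\ge u\}|,\qquad N_u^*=(k-1)n_u,\qquad v_i=\frac{a_i}2+\sum_{u=1}^{a_i}N_u^*,$$

$$\mu=1+k\sum_iv_i,\qquad w_{gi}=\mu ga_i-v_i>0,\qquad L=\max_{g,i}w_{gi}.$$

There are two classes of jobs:

- for all $g$ and $i$, an *item job* $(g,i)$ with release date $(g-1)b$, processing time $a_i$ and due date $kb+L-w_{gi}$;
- for $t=kb+1,\dots,kb+L$, a *frame job* with release date $t-1$, processing time $1$ and due date $t$.

Finally, put

$$V=\frac{(k-1)k(k+1)b}{2},\qquad Y=\mu V-\frac12\sum_{u=1}^b(N_u^*)^2 .$$

All numbers, including the number of jobs, are bounded by a polynomial in $k$ and $b$.

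**Theorem 4** *Problem $1\mid r_j,pmtn\mid\sum T_j$ is NP-hard in the strong sense.*

**Proof:** We show that the required partition exists exactly when $\text{OPT}\le Y$.

First we fix the frame jobs. By Statement 1, some optimal schedule consists of unit slots. Let $t$ be the smallest due date of a frame job that is not processed in $[t-1,t]$. This job occupies a later slot $[t'-1,t']$. Exchange the contents of the two slots. The tardiness of the frame job falls by $t'-t$. The tardiness of the other job, if there is one, rises by at most $t'-t$. Repeating this, we obtain an optimal schedule in which the frame jobs are on time and fill $[kb,kb+L]$. We consider only schedules with this property.

Let $X$ be the set of item jobs not completed by time $kb$. The other item jobs are on time, so

$$\sum T_j=\sum_{(g,i)\in X}w_{gi}+\sum_{(g,i)\in X}(C_{gi}-kb-L).\tag{6.1}$$

Let $b_g$ be the total processing time of the jobs $(g,i)\notin X$. The release dates imply

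$$\sum_{g\ge h}b_g\le(k-h+1)b,\qquad h=1,\dots,k .$$

Adding these inequalities gives $\sum gb_g\le bk(k+1)/2$, with equality exactly when all $b_g$ equal $b$. Equivalently, $\sum_Xga_i\ge V$, with the same condition for equality. If equality fails, then (6.1) is at least

$$\mu(V+1)-k\sum_iv_i>\mu V\ge Y .$$

So suppose that $b_g=b$ for all $g$. Then the item jobs outside $X$ fill $[0,kb]$, and the jobs of $X$ are processed entirely after time $kb+L$. Let $N_u$ be the number of jobs in $X$ with processing time at least $u$.

The second sum in (6.1) is minimized by processing $X$ in non-decreasing order of processing times. In this order, each job contributes its own processing time, and each pair of jobs contributes the smaller of the two. The minimum therefore equals $\sum_uN_u(N_u+1)/2$. Moreover, $\sum_Xv_i=\sum_uN_u(N_u^*+\tfrac12)$. Hence the least value of (6.1) for the given set $X$ is

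$$\mu V+\sum_u\Big(\frac{N_u^2}{2}-N_uN_u^*\Big)=Y+\frac12\sum_u(N_u-N_u^*)^2 .\tag{6.2}$$

If $\text{OPT}\le Y$, then $b_g=b$ for all $g$ and $N_u=N_u^*$ for all $u$. For every $u$, exactly $kn_u-N_u^*=n_u$ item jobs outside $X$ then have processing time at least $u$. So the processing times of the item jobs outside $X$ form the multiset $\{a_1,\dots,a_{3k}\}$. Grouping them by $g$ gives the required partition.

Conversely, let $I_1,\dots,I_k$ be the index sets of such a partition. Process the jobs $(g,i)$ with $i\in I_g$ in $[(g-1)b,gb]$. Then process the frame jobs, and after them the remaining item jobs in non-decreasing order of processing times. Here $N_u=N_u^*$ for all $u$, and by (6.2) the total tardiness equals $Y$. □

# 7 Concluding Remarks

For every fixed number of identical machines, both problems in the question of [9] are polynomially solvable under a unary encoding. For every fixed number of uniform machines, both have an FPTAS. With equal processing times and release dates, NP-hardness begins at two machines. With arbitrary processing times and release dates, one machine already gives strong NP-hardness.

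The exponents of our running times are $O(m^2)$ in Section 3 and $O(Km^2)$ in Section 4. The algorithms therefore do not settle the case in which $m$ is part of the input, and they are not intended for practical use. On uniform machines, optimal completion times need not be integers, and we do not obtain an exact pseudopolynomial algorithm. It would also be interesting to know whether Theorems 1 and 2 extend to all instances in which release dates and processing times are in the same order.
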